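# Convexity of Orthogonal Transfer in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the orthogonal transfer regularizer, a weighted sum of absolute inner products among $m$ vectors in $\mathbb{R}^n$ attached to the nodes of a category tree. Zhou, Xiao and Wu characterized its convexity for $n\ge m-1$. We remove the restriction on $n$ for separable weights, a class that contains the weights they proposed: the regularizer is convex if and only if the weight matrix is nonnegative and every coloring of the nodes with $n+1$ colors gives a positive semidefinite signed matrix. For arbitrary weights on a tree of height $h$, the same criterion is exact when $n\ge\min\{h-2,m-4\}$, and both bounds are sharp. Without such hypotheses, deciding convexity is coNP-complete for $n=2$ and complete for the universal theory of the reals for every fixed $n\ge3$. The main tool is a Turán theorem for trees.

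## 1. Introduction

When class labels form a tree, the features that separate broad categories often differ from those that separate their subcategories. Orthogonal transfer (Zhou et al., 2011) exploits this by penalizing $|\mathbf w_i^T\mathbf w_j|$ whenever node $i$ is an ancestor of node $j$. These penalties are not convex, and squared norms are added to compensate. The basic question is exactly how much compensation is needed.

One answer uses the comparison matrix, obtained by negating the off-diagonal weights. Zhou et al. (2011, Theorem 1) proved that, for nonnegative weights, its positive semidefiniteness is sufficient for convexity, and is necessary when $n\ge m-1$.

Another approach writes the regularizer as a maximum of quadratic forms. Jalali et al. (2017) showed that such a function is convex exactly when all the forms needed in the maximum are convex. Which forms are needed depends on $n$, and their analysis gives no explicit characterization for $n<m-1$.

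In this paper, we give a combinatorial characterization that holds in every dimension for a class of weights containing those of Zhou et al. The key fact is that it suffices to examine configurations in which each vector is a vertex of one regular simplex. We also find the dimensions in which this remains true for arbitrary weights, determine the exact range of the comparison condition, and classify the complexity of testing convexity in each fixed dimension.

## 2. Problem Setting

Let $\mathcal Y=\{1,\dots,m\}$ be the nodes of a rooted tree other than its root $0$. We write $\mathcal C(j)$ for the children of $j$, $\mathcal A(j)$ for its proper ancestors in $\mathcal Y$, and $\mathcal D^+(j)$ for $j$ together with its descendants. Put $\mathcal A^+(j)=\mathcal A(j)\cup\{j\}$. The height is $h=\max_j|\mathcal A^+(j)|$.

Let $\mathbf K$ be a real symmetric $m\times m$ matrix whose off-diagonal entries vanish outside ancestor–descendant pairs. If the tree is a path, every symmetric matrix is allowed. For $n\ge1$ and $\mathbf w_1,\dots,\mathbf w_m\in\mathbb R^n$, the regularizer is
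$$\Omega(\mathbf w)=\frac12\sum_{i,j=1}^m K_{ij}\,|\mathbf w_i^T\mathbf w_j|.$$
The comparison matrix $\overline{\mathbf K}$ has diagonal entries $|K_{ii}|$ and off-diagonal entries $-|K_{ij}|$. We use $\ge$ for entrywise inequalities and $\succeq$ for the semidefinite order.

We call $\mathbf K$ *separable* if there are numbers $a_i,b_j\ge0$ with
$$K_{ij}=a_ib_j\qquad\text{whenever } i\in\mathcal A(j). \tag{1}$$
The diagonal is unrestricted. Examples are the constant weights of Zhou et al. (2011, Eq. (6)), weights that decay geometrically with distance in the tree, and weights that depend only on the ancestor or only on the descendant.

An *$r$-coloring* is any map $c:\mathcal Y\to\{1,\dots,r\}$. It defines the signed matrix
$$K^c_{ij}=\begin{cases}K_{ij}&\text{if }c(i)=c(j),\\-K_{ij}&\text{otherwise.}\end{cases}$$
A coloring is *proper* for a graph if adjacent vertices get different colors. A graph is *$n$-obtuse* if its vertices can be assigned vectors in $\mathbb R^n$ that have negative inner product along every edge.

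## 3. Convexity via Colorings

This section states the convexity conditions and the combinatorial theorem behind them. All proofs are in the Appendix.

### 3.1. The Coloring Criterion

**Theorem 1.** *If $\Omega$ is convex, then*
$$\mathbf K\ge0\quad\text{and}\quad \mathbf K^c\succeq0\ \text{ for every $(n+1)$-coloring } c. \tag{2}$$
*Conversely, (2) implies that $\Omega$ is convex in each of the following cases:*

*(a) $\mathbf K$ is separable, and $n$ is arbitrary;*

*(b) $n\ge h-2$;*

*(c) $n\ge m-4$;*

*(d) $n=1$.*

For $n\ge m-1$, a coloring with distinct colors gives $\mathbf K^c=\overline{\mathbf K}$, so the necessary condition of Zhou et al. is a special case. Case (d) is elementary. There each $\mathbf K^c$ is similar to $\mathbf K$, and (2) says that $\mathbf K\ge0$ and $\mathbf K\succeq0$.

A single family of examples shows that (a), (b) and (c) are all sharp.

**Theorem 2.** *For every $n\ge2$, there are a tree with $h=n+3$ and $m=n+5$, and a sum $\mathbf K$ of two separable matrices, such that (2) holds and $\Omega$ is not convex.*

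Theorem 1 also identifies the best strong convexity parameter, for which Zhou et al. gave the lower bound $\lambda_{\min}(\overline{\mathbf K})$.

**Corollary 3.** *Let $\mathbf K\ge0$, and assume one of (a)–(d). The largest $\sigma$ for which $\Omega(\mathbf w)-\frac\sigma2\|\mathbf w\|^2$ is convex is $\sigma_n=\min_c\lambda_{\min}(\mathbf K^c)$, where $c$ ranges over the $(n+1)$-colorings.*

### 3.2. The Comparison Matrix

Write $\mathbf K=\mathbf D+\mathbf A$, where $\mathbf D$ is the diagonal part.

**Theorem 4.** *(a) Let $G$ be a graph on $\mathcal Y$. Convexity implies $\overline{\mathbf K}\succeq0$ for all symmetric $\mathbf K$ with off-diagonal support in $G$ if and only if $G$ is $n$-obtuse. In particular, this implication holds for all weights on a given tree if and only if $n\ge h-1$.*

*(b) For all $n$ and $\mathbf K$, convexity implies $\mathbf D-\frac{n-1}{n+1}\mathbf A\succeq0$. No larger constant depending only on $n$ is possible.*

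Thus the threshold $m-1$ drops to $h-1$, which is logarithmic in $m$ for a balanced tree. For $2\le n<h-1$, the comparison condition underestimates the admissible scaling of $\mathbf A$ by a factor of at most $(n+1)/(n-1)$.

### 3.3. A Turán Theorem for Trees

At most $n+1$ vectors in $\mathbb R^n$ can be pairwise obtuse. The next result shows that, for separable weights, no other geometric constraint matters.

**Theorem 5.** *Let $H$ be a graph on $\mathcal Y$ with no clique of $r+1$ vertices, and let $\mathbf y,\mathbf z\in\mathbb R^m$ be nonnegative. Then there is an $r$-coloring $c$ with*
$$\sum_{j}z_j\sum_{\substack{i\in\mathcal A(j)\\c(i)=c(j)}}y_i\ \le\ \sum_jz_j\sum_{\substack{i\in\mathcal A(j)\\ ij\notin H}}y_i .$$

Equivalently, give each pair $i\in\mathcal A(j)$ the weight $y_iz_j$. Among the graphs formed from these pairs that have no clique of $r+1$ vertices, some $r$-partite graph has maximum weight.

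## 4. Testing Convexity

Criterion (2) involves exponentially many matrices, and it is not exact for all weights. This section explains both limitations and gives an approximation scheme.

### 4.1. Exact Tests

Recall that $\exists\mathbb R$ is the class of problems that reduce in polynomial time to the real solvability of a system of integer polynomial equations and inequalities. It contains NP. The complementary class is $\forall\mathbb R$.

**Theorem 6.** *Fix $n$. Deciding from a tree and a rational $\mathbf K$ whether $\Omega$ is convex is in P for $n=1$, coNP-complete for $n=2$, and $\forall\mathbb R$-complete for $n\ge3$. For separable $\mathbf K$, it is coNP-complete for every $n\ge2$.*

A violation of (2) has a short certificate that can be checked in polynomial time. For $n\ge3$, no criterion with this property can characterize convexity for all weights unless $\mathrm{NP}=\exists\mathbb R$.

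### 4.2. An Approximation Scheme

For separable weights, the ancestors of a subtree affect it only through one number per color. This permits dynamic programming.

**Theorem 7.** *Fix $n$. Let $\mathbf K$ be separable with entries in $[0,1]$, given by its rational diagonal and rational factors in (1). For $0<\epsilon<1$, the parameter $\sigma_n$ can be computed to additive error $\epsilon$ in time polynomial in the input size and $1/\epsilon$.*

## 5. Related Work

The closest results, and the ideas we borrow, are as follows.

- **Convexity of the regularizer.** Jalali et al. (2017, Theorem 1) proved that an irredundant maximum of finitely many forms $\operatorname{tr}(\mathbf W\mathbf M\mathbf W^T)$ is convex exactly when every $\mathbf M$ is positive semidefinite. Our Lemma 9 restates this principle for $\Omega$. Pairwise obtuse vectors already underlie the necessity proof of Zhou et al. (2011). What we add is the reduction of all sign patterns to colorings, together with its limits. Vervier et al. (2014) related the regularizer to atomic norms and studied nonconvex variants.

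- **Turán theorems.** For a path with $\mathbf y=\mathbf z=\mathbf 1$, Theorem 5 is the theorem of Turán (1941). For a path with $\mathbf y=\mathbf z$, it is the product-weight version proved by Zykov symmetrization (see Bennett et al., 2018). Symmetrization clones vertices, which does not directly apply when nodes have different sets of descendants. We use fractional clique covers and majorization instead.

- **Obtuse configurations.** The projection argument in Lemma 10 is the classical proof of the bound on pairwise obtuse vectors (see Rankin, 1955). Lemma 12 uses a standard path estimate for signed Laplacians. Theorem 2 uses the spindle of Moser & Moser (1961) and a circular coloring of it in the sense of Vince (1988).

- **Complexity.** Ahmadi et al. (2013) proved that testing convexity of quartic polynomials is NP-hard. Our reduction for $n\ge3$ starts from sign rank (Basri et al., 2009; Bhangale & Kopparty, 2015).

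## 6. An Explicit Example

When all pairs have the same weight, the matrices in (2) can be eliminated.

**Proposition 8.** *Let the tree be a path, with $K_{ij}=1$ for $i\ne j$ and $K_{ii}=1+2/q_i$, where $q_i>0$. Then $\Omega$ is convex if and only if every $(n+1)$-coloring satisfies*
$$\sum_{s=1}^{n+1}\frac1{1+Q_s}\ge n-1,\qquad Q_s=\sum_{i:\,c(i)=s}q_i. \tag{3}$$
*If all diagonal entries equal $\kappa>1$ and $n+1$ divides $m$, this is equivalent to $\kappa\ge1+m\frac{n-1}{n+1}$.*

For $m=30$ and $n=2$, the exact requirement is $\kappa\ge11$, whereas the comparison condition asks for $\kappa\ge29$.

## 7. Conclusions

We characterized convexity of orthogonal transfer with separable weights in every dimension, and found the sharp thresholds for arbitrary weights. When $n\ge h-1$, as in typical text categorization, the comparison condition loses nothing. Below that threshold, stronger coupling can be compatible with convexity. A natural next question is whether Theorem 5, with $\mathbf y=\mathbf z$, extends from comparability graphs of trees to all cographs.

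## Appendix. Proofs

### A.1. Four Lemmas

For a graph $H$ on $\mathcal Y$, let $\mathbf K^H$ be $\mathbf K$ with the entries on the edges of $H$ negated. If $\mathbf K\ge0$ and $c$ is proper for $H$, then $\mathbf K^H\ge\mathbf K^c$. The lemmas in this subsection do not use the tree.

**Lemma 9.** *$\Omega$ is convex if and only if $\mathbf K\ge0$ and $\mathbf x^T\mathbf K^H\mathbf x\ge0$ for all $n$-obtuse $H$ and all $\mathbf x\ge0$. Moreover, convexity implies (2).*

*Proof.* Call $\mathbf w$ generic if $\mathbf w_i^T\mathbf w_j\neq0$ for all $i,j$. Generic points form an open dense set. For generic $\mathbf w$, let $H(\mathbf w)$ be the graph of negative inner products, and put
$$q_{\mathbf w}(\mathbf v)=\tfrac12\sum_{i,j}K^{H(\mathbf w)}_{ij}\mathbf v_i^T\mathbf v_j .$$
Near $\mathbf w$ we have $\Omega=q_{\mathbf w}$, with Hessian $\mathbf K^{H(\mathbf w)}\otimes\mathbf I_n$.

Suppose $\Omega$ is convex. Keeping only one vector nonzero shows $K_{ii}\ge0$. Taking $\mathbf w_i=\mathbf e_1$, $\mathbf w_j=t\mathbf e_1$ and all other vectors zero gives $\frac12K_{ii}+K_{ij}|t|+\frac12K_{jj}t^2$. Convexity at $t=0$ forces $K_{ij}\ge0$.

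The Hessian shows $\mathbf K^{H(\mathbf w)}\succeq0$ for every generic $\mathbf w$. Placing $\mathbf w_i$ at vertex $c(i)$ of a regular simplex centered at the origin gives (2). By perturbation, any $n$-obtuse $H$ is contained in some $H(\mathbf w)$. Hence $\mathbf x^T\mathbf K^H\mathbf x\ge\mathbf x^T\mathbf K^{H(\mathbf w)}\mathbf x\ge0$ for $\mathbf x\ge0$.

Conversely, assume the stated conditions. Let $\mathbf w$ be generic and $\mathbf z\in\mathbb R^m$. Write $z_i=\varepsilon_i|z_i|$ with $\varepsilon_i=\pm1$, and put $\mathbf w_i'=\varepsilon_i\mathbf w_i$. Then
$$\mathbf z^T\mathbf K^{H(\mathbf w)}\mathbf z=|\mathbf z|^T\mathbf K^{H(\mathbf w')}|\mathbf z|\ge0,$$
so $q_{\mathbf w}$ is convex. Since $\mathbf K\ge0$, we have $q_{\mathbf w}\le\Omega$ everywhere. Thus $\Omega$ equals the maximum of the finitely many functions $q_{\mathbf w}$ on a dense set, and by continuity everywhere. ∎

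**Lemma 10.** *Let $H^+$ be obtained from a graph $H$ with at least one vertex by adding a vertex adjacent to all others. Then $H^+$ is $(n+1)$-obtuse if and only if $H$ is $n$-obtuse. A graph is $1$-obtuse if and only if it is bipartite. An $n$-obtuse graph has no clique of $n+2$ vertices.*

*Proof.* Given vectors $\mathbf u_i$ for $H$, use $(\mathbf u_i,-\delta)$ with small $\delta>0$, and give the new vertex $(\mathbf 0,1)$. Conversely, rotate and scale a representation of $H^+$ so that the new vertex has $(\mathbf 0,1)$. The other vectors are then $(\mathbf u_i,-s_i)$ with $s_i>0$, and $\mathbf u_i^T\mathbf u_j<-s_is_j<0$ on the edges of $H$.

The second claim follows by considering signs. If a clique of $n+2$ vertices were $n$-obtuse, the first claim would make a triangle $1$-obtuse. ∎

**Lemma 11.** *Let $\mathbf K\ge0$ and $r\ge2$. For every $r$-coloring $c$ and every $\mathbf z\in\mathbb R^m$, there is an $r$-coloring $c'$ with $\mathbf z^T\mathbf K^c\mathbf z\ge|\mathbf z|^T\mathbf K^{c'}|\mathbf z|$.*

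*Proof.* Write $z_i=\varepsilon_i|z_i|$. Then $\mathbf z^T\mathbf K^c\mathbf z=|\mathbf z|^T\mathbf K^H|\mathbf z|$, where $H$ joins pairs with equal signs and different colors, and pairs with different signs and equal colors. Adding $1$ modulo $r$ to the colors of the vertices with $\varepsilon_i=-1$ gives a proper coloring $c'$ of $H$. ∎

**Lemma 12.** *Let $G$ be a connected graph on $m\ge2$ vertices, with weights $\gamma_{ij}\ge1$ on its edges and $\gamma_{ij}=0$ elsewhere. Set $K_{ij}=\gamma_{ij}$ for $i\ne j$ and $K_{ii}=\sum_j\gamma_{ij}-m^{-2}$. Then:*

*(i) $\overline{\mathbf K}\not\succeq0$;*

*(ii) $\Omega$ is convex if and only if $G$ is not $n$-obtuse;*

*(iii) if $G$ has no proper $(n+1)$-coloring, then (2) holds.*

*Proof.* Clearly $\mathbf K\ge0$. For any graph $H$, we have $\mathbf x^T\mathbf K^H\mathbf x=E(\mathbf x)-\|\mathbf x\|^2/m^2$, where
$$E(\mathbf x)=\sum_{ij\in G\cap H}\gamma_{ij}(x_i-x_j)^2+\sum_{ij\in G\setminus H}\gamma_{ij}(x_i+x_j)^2.$$
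If $G\subseteq H$, the form is negative at $\mathbf x=\mathbf 1$. This proves (i).

Suppose instead that $ij\in G\setminus H$. Let $\mathbf x\ge0$ have largest entry $x_k$. Choose a simple path in $G$ that starts at $k$ and ends with the edge $ij$. Then $x_k$ is at most $x_i+x_j$ plus the sum of the absolute differences along the earlier edges. By Cauchy–Schwarz, $x_k^2\le mE(\mathbf x)$. Hence $\|\mathbf x\|^2\le m^2E(\mathbf x)$, that is, $\mathbf x^T\mathbf K^H\mathbf x\ge0$.

Now (ii) follows from Lemma 9. For (iii), the graph of differently colored pairs of an $(n+1)$-coloring $c'$ never contains $G$. So $\mathbf x^T\mathbf K^{c'}\mathbf x\ge0$ for all $\mathbf x\ge0$, and Lemma 11 gives (2). ∎

### A.2. Proof of Theorem 5

Put $\beta_j=\sum_{i\in\mathcal A(j),\,ij\notin H}y_i$.

**Value functions.** For $\mathbf t\in\mathbb R^r$, define
$$F_j(\mathbf t)=\min_{c}\sum_{k\in\mathcal D^+(j)}z_k\Bigg(t_{c(k)}+\sum_{\substack{i\in\mathcal A(k)\cap\mathcal D^+(j)\\c(i)=c(k)}}y_i\Bigg),$$
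where $c$ ranges over the $r$-colorings of $\mathcal D^+(j)$. This is a minimum of affine functions, so it is concave. It is also invariant under permutations of the coordinates. Both properties pass to $\Phi_j=\sum_{k\in\mathcal C(j)}F_k$, which is zero at a leaf. Choosing the color of $j$ first gives
$$F_j(\mathbf t)=\min_{1\le s\le r}\big\{z_jt_s+\Phi_j(\mathbf t+y_j\mathbf e_s)\big\}. \tag{4}$$

**Covers.** A *cover* of $U\subseteq\mathcal Y$ assigns a mass $\mu(S)\ge0$ to each nonempty clique $S\subseteq U$ of $H$, so that $\sum_{S\ni i}\mu(S)=y_i$ for all $i\in U$. Its *profile* is the nonincreasing vector $\mathbf t\in\mathbb R^r$ with $t_k=\sum_{|S|\ge k}\mu(S)$.

We claim that for every cover of $\mathcal A(j)$ with profile $\mathbf t$, there is a cover of $\mathcal A^+(j)$ whose profile $\mathbf t'$ satisfies
$$F_j(\mathbf t)\le z_j\beta_j+\Phi_j(\mathbf t'). \tag{5}$$

The claim implies the theorem. Each child $k$ of $j$ has $\mathcal A(k)=\mathcal A^+(j)$. So induction from the leaves gives $F_j(\mathbf t)\le\sum_{k\in\mathcal D^+(j)}z_k\beta_k$ for the profile $\mathbf t$ of every cover of $\mathcal A(j)$. Apply this to each child of the root with the empty cover, whose profile is $\mathbf 0$, and add the inequalities.

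**Inserting node $j$.** Write $y=y_j$, $\beta=\beta_j$ and $\Phi=\Phi_j$. Call a clique $S\subseteq\mathcal A(j)$ *free* if $S\cup\{j\}$ is a clique. Every other clique contains a nonneighbor of $j$, so the cliques that are not free have total mass at most $\beta$. No clique of size $r$ is free, and hence $t_r\le\beta$. Let $s$ be the least index with $t_s\le\beta$.

Move a total mass $y$ from free cliques $S$ to the cliques $S\cup\{j\}$, using larger cliques first. If the free mass runs out, put the remainder on $\{j\}$. The result is a cover of $\mathcal A^+(j)$. Let $\mathbf t'$ be its profile, and let $T_k$ and $T_k'$ be the sums of the first $k$ entries of $\mathbf t$ and $\mathbf t'$.

Mass moved from a clique of size $l$ increases only coordinate $l+1$ of the profile, and mass put on $\{j\}$ increases only coordinate $1$. Thus $T'_r=T_r+y$. For $k<s$, the free cliques of size at least $k$ have mass at least $t_k-\beta>0$. So at least $\min\{y,t_k-\beta\}$ of the increase occurs beyond coordinate $k$. Therefore
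$$T_k'\le\begin{cases}T_{k-1}+\max\{t_k,\ \beta+y\}&\text{if }k<s,\\T_k+y&\text{if }k\ge s.\end{cases} \tag{6}$$

We use the following standard fact on majorization. Suppose $\mathbf u$ has the same sum as the nonincreasing vector $\mathbf t'$, and each $T_k'$ is at most the sum of some $k$ entries of $\mathbf u$. Then $\mathbf t'$ is a convex combination of permutations of $\mathbf u$ (Rado, 1952). Concavity and symmetry then give $\Phi(\mathbf t')\ge\Phi(\mathbf u)$.

*Case 1: $s=1$, or $s\ge2$ and $\beta+y\le t_{s-1}$.* By (6), the fact applies to $\mathbf u=\mathbf t+y\mathbf e_s$. Since $t_s\le\beta$, the choice $s$ in (4) gives (5).

*Case 2: $s\ge2$ and $\beta+y>t_{s-1}$.* Let $\mathbf u$ agree with $\mathbf t$ except that
$$u_{s-1}=\beta+y,\qquad u_s=t_{s-1}+t_s-\beta.$$
For $k\ge s-1$, the bound in (6) equals $u_1+\dots+u_k$. For $k<s-1$, it equals $u_1+\dots+u_{k-1}+\max\{u_k,u_{s-1}\}$. So the fact applies to $\mathbf u$.

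Since $t_s\le\beta<t_{s-1}$, we can write $\beta=pt_{s-1}+(1-p)t_s$ with $p\in[0,1]$. If $\pi$ exchanges coordinates $s-1$ and $s$, then
$$\mathbf u=p(\mathbf t+y\mathbf e_{s-1})+(1-p)\,\pi(\mathbf t+y\mathbf e_s).$$
Using concavity and symmetry once more,
$$z_j\beta+\Phi(\mathbf t')\ge p\big[z_jt_{s-1}+\Phi(\mathbf t+y\mathbf e_{s-1})\big]+(1-p)\big[z_jt_s+\Phi(\mathbf t+y\mathbf e_s)\big].$$
By (4), both brackets are at least $F_j(\mathbf t)$. This proves (5). ∎

### A.3. Proofs of Theorem 1 and Corollary 3

Necessity is part of Lemma 9. For sufficiency, assume (2), let $H$ be $n$-obtuse, and let $\mathbf x\ge0$. By Lemma 9, it is enough to find an $(n+1)$-coloring $c$ with $\mathbf x^T\mathbf K^H\mathbf x\ge\mathbf x^T\mathbf K^c\mathbf x$. We may delete all edges of $H$ that are not ancestor–descendant pairs, since this does not change $\mathbf K^H$. By Lemma 10, $H$ has no clique of $n+2$ vertices.

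**(a)** With $y_i=a_ix_i$ and $z_j=b_jx_j$,
$$\mathbf x^T\mathbf K^H\mathbf x=\mathbf x^T\overline{\mathbf K}\mathbf x+4\sum_jz_j\sum_{i\in\mathcal A(j),\ ij\notin H}y_i .$$
The same identity holds for $\mathbf K^c$, with $c(i)=c(j)$ in place of $ij\notin H$. Theorem 5 with $r=n+1$ supplies $c$.

In the remaining cases we show that $H$ has a proper $(n+1)$-coloring.

**(b)** Color from the top down, giving each node the least positive integer not used by an adjacent ancestor. Suppose some node $j$ gets a color above $n+1$. Since $|\mathcal A(j)|\le h-1\le n+1$, its ancestors carry the colors $1,\dots,n+1$ exactly once each, and all are adjacent to $j$. The ancestor of color $k$ has adjacent ancestors of all smaller colors, and these lie in $\mathcal A(j)$. Hence $\mathcal A^+(j)$ is a clique of $n+2$ vertices, a contradiction.

**(c)** Add isolated vertices until $H$ has $n+4$ vertices, and suppose it has no proper $(n+1)$-coloring. Let $H'$ be its complement. Then $H'$ contains none of the following, since each would save three colors: three disjoint edges, a clique of four vertices, or a triangle and a disjoint edge.

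No two vertices meet all edges of $H'$, since the other $n+2$ vertices would form a clique in $H$. By König's theorem, $H'$ is not bipartite. As it has no three disjoint edges, its shortest odd cycle has length three or five.

Suppose there is a triangle. Every edge meets it, and no two of its vertices meet all edges. So we can choose an outside neighbor for each of its three vertices. If these neighbors all coincide, we get a clique of four vertices. If exactly two coincide, we get a triangle and a disjoint edge. If they are distinct, we get three disjoint edges. All three outcomes are excluded.

Hence $H'$ has a chordless five-cycle. Any further edge would give three disjoint edges. The five-cycle is its own complement, so $H$ is a five-cycle together with $n-1$ vertices adjacent to all others. Lemma 10 then makes the five-cycle bipartite, a contradiction.

**(d)** By Lemma 10, $H$ is bipartite. ∎

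For Corollary 3, apply Theorem 1 to $\mathbf K-\sigma\mathbf I$. Hypotheses (a)–(d) do not involve the diagonal, and $\mathbf K^c-\sigma\mathbf I\succeq0$ already implies that the diagonal is nonnegative. ∎

### A.4. Proof of Theorem 2

Let $M$ be the spindle on $\{1,\dots,7\}$ formed by the triangles $134$, $234$, $167$, $567$ and the edge $25$. A proper $3$-coloring would force $c(2)=c(1)=c(5)$, so none exists.

Place the vertices $1,\dots,7$ on the unit circle at angles $2\pi k/7$, with $k=0,1,3,5,6,2,4$ respectively. Every edge spans an angle of $4\pi/7$ or $6\pi/7$, so $M$ is $2$-obtuse. Add a set $P$ of $n-2$ vertices adjacent to all others. The resulting graph $G$ is $n$-obtuse by Lemma 10, and it has no proper $(n+1)$-coloring.

Build the tree by descending from the root through the nodes of $P$, then $1$, then $2$. Attach the chains $3,4$ and $5,6,7$ below node $2$. Then $m=n+5$ and $h=n+3$. For $i\in\mathcal A(j)$, with brackets denoting indicators, set
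$$\gamma_{ij}=\gamma_{ji}=[i\ne2]\,[j\notin\{2,5\}]+[i\in P\cup\{2\}]\,[j\in\{2,3,4,5\}].$$
These weights are positive exactly on the edges of $G$. The matrix of Lemma 12 is therefore a sum of two separable matrices. By parts (ii) and (iii) of that lemma, it satisfies (2) and its regularizer is not convex. ∎

### A.5. Proofs of Proposition 8 and Theorem 4

*Proposition 8.* The matrix is separable, so Theorem 1(a) applies. We have $\mathbf K^c=\mathbf B-\mathbf 1\mathbf 1^T$, where $\mathbf B\succ0$ is block diagonal with one block $2(\operatorname{diag}(1/q_i)+\mathbf 1\mathbf 1^T)$ for each color class. Thus $\mathbf K^c\succeq0$ if and only if $\mathbf 1^T\mathbf B^{-1}\mathbf 1\le1$. The Sherman–Morrison formula gives
$$\mathbf 1^T\mathbf B^{-1}\mathbf 1=\frac12\sum_s\frac{Q_s}{1+Q_s},$$
which yields (3). In the uniform case, convexity of $Q\mapsto1/(1+Q)$ shows that equal classes minimize the left side of (3). Substituting $Q_s=2m/((n+1)(\kappa-1))$ gives the last claim. ∎

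*Theorem 4(a).* Suppose $G$ is $n$-obtuse and $\Omega$ is convex. Then $\mathbf K\ge0$ and $\overline{\mathbf K}=\mathbf K^G$. By Lemma 9, $\mathbf z^T\overline{\mathbf K}\mathbf z\ge|\mathbf z|^T\mathbf K^G|\mathbf z|\ge0$ for all $\mathbf z$.

If $G$ is not $n$-obtuse, then one of its components is not. Applying Lemma 12 to that component and padding with zeros gives a convex $\Omega$ with $\overline{\mathbf K}\not\succeq0$.

The graph of ancestor–descendant pairs has a clique of $h$ vertices, so it is $n$-obtuse only if $n\ge h-1$. If $n\ge h-1$, assigning a different simplex vertex to each depth shows that it is $n$-obtuse. ∎

*Theorem 4(b).* The average of $\mathbf K^c$ over all $(n+1)$-colorings is $\mathbf D-\frac{n-1}{n+1}\mathbf A$, and it is positive semidefinite by (2).

For sharpness, take the uniform case of Proposition 8 with $\kappa=2+m\frac{n-1}{n+1}$, for which $\Omega$ is convex. Testing $\mathbf D-\theta\mathbf A\succeq0$ on $\mathbf 1$ gives $\theta\le\kappa/(m-1)$. This bound tends to $\frac{n-1}{n+1}$ as $m\to\infty$. ∎

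### A.6. Proof of Theorem 6

**Upper bounds.** A negative entry certifies nonconvexity, so assume $\mathbf K\ge0$. For $n=1$, we test $\mathbf K\succeq0$. For separable weights, a coloring violating (2) certifies nonconvexity.

In general, $\Omega$ is nonconvex exactly when two points violate the midpoint inequality. This is an existential statement over the reals, once each absolute value $|g|$ is replaced by a variable $v$ with $v\ge0$ and $v^2=g^2$.

Let $n=2$. By the proof of Lemma 9, $\Omega$ is nonconvex exactly when $\mathbf K^{H(\mathbf w)}\not\succeq0$ for some generic $\mathbf w$. Let $\mathbf w_i$ have angle $\pi\theta_i$ with $0\le\theta_i<2$, and let $k_{ij}$ be the integer nearest to $\theta_i-\theta_j$. Then $ij\in H(\mathbf w)$ exactly when $k_{ij}$ is odd. The integers $k_{ij}$ form a certificate, because feasibility of the system $|\theta_i-\theta_j-k_{ij}|<1/2$ can be checked by linear programming.

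**Hardness for separable weights.** Let $r=n+1\ge3$. It is NP-hard to decide whether positive integers $p_i$ with sum $rT$ can be split into $r$ classes of sum $T$. To see this, add $r-2$ items of size $T$ to an instance of PARTITION (Karp, 1972) with total $2T$.

Put $\eta=r^{-3}T^{-2}$, and define $Q>0$ by $r/(1+Q)=r-2-\eta$. Use Proposition 8 with $q_i=Qp_i/T$. Since $\sum_sQ_s=rQ$,
$$\sum_s\frac1{1+Q_s}=r-2-\eta+\sum_s\frac{(Q_s-Q)^2}{(1+Q)^2(1+Q_s)}.$$
An equal split therefore violates (3).

Every other split has a class with $Q_s\le Q(1-1/T)$. We have $Q/(1+Q)\ge2/r$ and $1/(1+Q)\ge1/(2r)$. So this class contributes at least $Q^2/(T^2(1+Q)^3)\ge2\eta$ to the last sum, and (3) holds. Thus $\Omega$ is nonconvex exactly when an equal split exists. This also proves hardness of the general problem for $n=2$.

**Hardness for $n\ge3$.** The following problem is $\exists\mathbb R$-hard: given a matrix $\mathbf S$ with entries $\pm1$, decide whether there are $\mathbf u_k,\mathbf v_l\in\mathbb R^3$ with $S_{kl}\,\mathbf u_k^T\mathbf v_l>0$ for all $k,l$. Indeed, stretchability of simple (uniform) pseudoline arrangements is $\exists\mathbb R$-complete (Mnëv, 1988; Shor, 1991; see Matoušek, 2014), and it reduces to this problem (Bhangale & Kopparty, 2015, Lemma 2.4).

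We claim that $\mathbf u,\mathbf v\in\mathbb R^3$ satisfy $\mathbf u^T\mathbf v>0$ if and only if there are three pairwise obtuse vectors that are obtuse to both.

If $\mathbf u^T\mathbf v>0$, choose orthonormal coordinates in which both vectors have their first two entries positive and the third zero. For small $\delta>0$, the vectors
$$(-1,\delta,\delta),\qquad(\delta,-1,\delta),\qquad(-\delta^2,-\delta^2,-1)$$
have the required property. Conversely, suppose three such vectors exist and $\mathbf u^T\mathbf v\le0$. Replacing $\mathbf v$ by $\mathbf v-\delta\mathbf u$ with small $\delta>0$ gives five pairwise obtuse vectors in $\mathbb R^3$, contrary to Lemma 10.

Now create one vertex for each row and each column of $\mathbf S$. If $S_{kl}=-1$, join row $k$ to column $l$. If $S_{kl}=1$, add a new triangle and join its vertices to both. By the claim, this connected graph is $3$-obtuse exactly when the instance is solvable.

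Add $n-3$ vertices adjacent to all others. By Lemma 10, the new graph is $n$-obtuse exactly when the instance is solvable. Lemma 12 with unit weights gives, in polynomial time, a matrix whose regularizer is nonconvex exactly in that case. We take the tree to be a path. ∎

### A.7. Proof of Theorem 7

By Lemma 11, $\sigma_n$ is the minimum of $\mathbf x^T\mathbf K^c\mathbf x$ over $(n+1)$-colorings and nonnegative unit vectors. It lies in $[-m,1]$. For $\sigma$ in this interval, let
$$V(\sigma)=\min_{c,\ \mathbf x\in[0,1]^m}\mathbf x^T(\mathbf K^c-\sigma\mathbf I)\mathbf x .$$
Then $V(\sigma)=0$ for $\sigma\le\sigma_n$, and $V(\sigma)\le\sigma_n-\sigma$ always.

Suppose we can estimate $V$ within $\epsilon/4$. Try $\sigma=-m,-m+\epsilon/2,\dots$ up to $1$, and accept $\sigma$ if the estimate is at least $-\epsilon/4$. Every trial value $\sigma\le\sigma_n$ is accepted, and every accepted value satisfies $\sigma\le\sigma_n+\epsilon/2$. So the largest accepted value is within $\epsilon/2$ of $\sigma_n$.

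It remains to estimate $V$. With $t^j_s=\sum_{i\in\mathcal A(j),\,c(i)=s}a_ix_i$, its objective is
$$\sum_j\Big[(K_{jj}-\sigma)x_j^2+2b_jx_j\big(2t^j_{c(j)}-\mathbf 1^T\mathbf t^j\big)\Big].$$
Let $N=\lceil(8n+24)m^2/\epsilon\rceil$ and $M_j=\max_{i\in\mathcal A^+(j)}a_i$. Let $\lfloor\cdot\rfloor_j$ round each coordinate down to a multiple of $M_j/N$, returning zero if $M_j=0$. From the leaves upward, compute
$$V_j(\mathbf t)=\min_{\substack{x\in\{0,1/N,\dots,1\}\\1\le s\le n+1}}\Big\{(K_{jj}-\sigma)x^2+2b_jx(2t_s-\mathbf 1^T\mathbf t)+\sum_{k\in\mathcal C(j)}V_k\big(\lfloor\mathbf t+a_jx\mathbf e_s\rfloor_j\big)\Big\},$$
and return $\sum_{j\in\mathcal C(0)}V_j(\mathbf 0)$.

For a child $k$ of $j\in\mathcal Y$, we need only arguments of $V_k$ whose coordinates are multiples of $M_j/N$ between $0$ and $|\mathcal A(k)|M_j$. There are at most $(mN+1)^{n+1}$ of them, so the running time is polynomial.

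The absolute values of the entries of $\mathbf K^c-\sigma\mathbf I$ sum to at most $2m^2$. Hence discretizing $\mathbf x$ changes the objective by at most $4m^2/N$. Since $M_j$ is nondecreasing down the tree, rounding changes each coordinate of $\mathbf t^k$ by at most $mM_j/N$. Moreover $b_kM_j\le1$, because it is an entry of $\mathbf K$. So rounding changes the objective by at most $2(n+1)m^2/N$. The total error is at most $(2n+6)m^2/N\le\epsilon/4$. ∎
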